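# On Hierarchical Secure Aggregation with Dropouts and Structured Collusion: The Worst-Case Gap to the Cut-Set Bound Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-round hierarchical secure aggregation model of Li, Zhao, Zhang and Caire, in which at least $U_0$ of $U$ relays survive, each with at least $V_0$ users. We replace its collusion threshold by a family of possible coalitions, an extension that those authors left open. The known converse bounds are cut-set bounds, and we determine how far from optimal they can be.

For feasible families that are invariant under relabeling the clusters and the users within a cluster, and whose coalitions have at most $(1-\epsilon)U_0V_0$ members for a fixed $\epsilon>0$, we find the second-round rate region up to a relative error exponentially small in $U_0$. To this accuracy, the minimum user rate is $1/(U_0V_0-\widehat T)$. Here $\widehat T$ is the value at $k=U_0$ of the *concave envelope* of the largest number of colluders in $k$ clusters, counting at most $V_0$ per cluster.

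For every feasible family, each cut-set rate pair becomes achievable when its user rate is multiplied by a logarithmic factor. A converse valid for all schemes, linear or not, shows that the worst-case factor is $(1+o(1))\ln\min\{U_0,U-U_0,V_0\}$ as this minimum grows. For fixed $V_0$, the worst-case factor tends to $1+\frac12+\dots+\frac1{V_0}$ as $U_0$ and $U-U_0$ grow.

## I. Introduction

In federated learning, a server needs the sum of many private vectors and should learn nothing else about them [2]. When users may drop out, the standard information-theoretic solution has two rounds. The users first upload masked inputs, and the survivors then help the server remove the sum of the masks [3], [4].

In *hierarchical secure aggregation* (HSA), clusters of users reach the server through relays, and the inputs must also be hidden from the relays [5]. Li, Zhao, Zhang and Caire [1] introduced a two-round HSA model in which both users and relays drop out. With at least $U_0$ surviving relays, at least $V_0$ surviving users per relay, and at most $T$ colluders, they obtain the second-round user rate $1/(U_0V_0-T)$ and bounds on the second-round relay rate. Their converse counts the messages that reach the server and are unknown to the coalition. We call such bounds *cut-set bounds*. They list structured collusion, such as group-wise constraints, as an open direction.

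Structured collusion arises when one system must withstand different kinds of adversaries. Suppose that there are $2U_0$ clusters. One adversary controls $U_0/2$ entire clusters, and another controls $V_0/2$ users in every cluster. Against either adversary alone, the optimal user rate is $2/(U_0V_0)$. The cut-set bound suggests that the same rate suffices when the designer does not know which of the two is present. We prove that the optimal rate is then asymptotically $3/(U_0V_0)$. The goal of this paper is to compute this extra cost and to find how large it can be.

Arbitrary collusion families have been studied for HSA and for multi-server aggregation without dropouts [6], [7], where the family affects the key rate. Per-cluster collusion thresholds with user dropouts appear in [8], in a model with replicated data and reliable relays. Outside aggregation, counting bounds are known to be loose for secret sharing with general access structures [9] and for secure network coding with restricted wiretap sets [10]. The counting bound for general non-perfect secret sharing is discussed in [11]. The examples in [9], [10] choose the authorized sets or the network. Here both are fixed by the model of [1], and only the coalitions vary.

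Our schemes use the masking protocol of [1], [4], ramp secret sharing [12], and generic wiretap precoding [13]. Superposing ramp schemes is a known technique. It is optimal for access functions that depend only on the number of players [14], and it parallels multilevel diversity coding [15]. One construction borrows tensor-product alignment from storage codes [16]. Our converses start from a secrecy argument of [1], [3] and use symmetrization in the manner of Han's inequality [17]. Their new ingredient is a comparison of coalitions of different shapes through the clusters that the decoder does not use.

### A. Summary of Contributions

- For feasible symmetric families with coalitions of at most $(1-\epsilon)U_0V_0$ users and fixed $\epsilon>0$, we show that one inequality beyond the cut-set bounds describes the second-round region, up to a relative error exponentially small in $U_0$ (Theorem 1).
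- We determine asymptotically the largest ratio, over all feasible families, between the optimal second-round user rate and its cut-set bound (Theorem 2).
- We show that the error term in Theorem 1 cannot be deleted. In the example above, the reciprocal of the optimal user rate is $U_0V_0/3+\Theta(V_0\sqrt{U_0})$ (Theorem 3).

## II. Problem Statement

The model is that of [1], except for the coalitions. There are $U$ relays, and Relay $u$ serves the cluster $\mathcal M_u=\{u\}\times[V]$. Let $\mathcal K=[U]\times[V]$. User $i\in\mathcal K$ has an input $W_i$ and a key $Z_i$. The inputs are independent and uniform over $\mathbb F_q^L$. The keys may be arbitrarily correlated, but are independent of the inputs. The survival thresholds satisfy
$$2\le U_0\le U-1,\qquad 1\le V_0\le V-1 .$$
We write $D=U-U_0$, $z^+=\max\{z,0\}$ and $\mathsf H_m=\sum_{h=1}^m 1/h$. A set used as a subscript denotes the corresponding tuple.

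### A. Communication Protocol

**1) First round.** User $i$ sends its relay a function $X_i^{(1)}$ of $(W_i,Z_i)$. Relay $u$ hears from a set $\mathcal V_u^{(1)}\subseteq\mathcal M_u$ of at least $V_0$ users and sends a function $Y_u^{(1)}$ of their messages. The server hears from a set $\mathcal U^{(1)}$ of at least $U_0$ relays and announces $\mathcal S^{(1)}=\bigcup_{u\in\mathcal U^{(1)}}\mathcal V_u^{(1)}$.

**2) Second round.** User $i\in\mathcal S^{(1)}$ sends a function $X_i^{(2)}$ of $(W_i,Z_i)$. Relay $u\in\mathcal U^{(1)}$ hears from a set $\mathcal V_u^{(2)}\subseteq\mathcal V_u^{(1)}$ of at least $V_0$ users and sends a function $Y_u^{(2)}$ of their second-round messages. The server hears from a set $\mathcal U^{(2)}\subseteq\mathcal U^{(1)}$ of at least $U_0$ relays.

Each encoding function may depend on the survivor sets known to the sender. A choice of all survivor sets is called an *execution*.

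### B. Correctness and Security

A *collusion structure* $\mathbb T$ is a nonempty family of subsets of $\mathcal K$ that is closed under taking subsets. For every execution, every relay $u$ and every $\mathcal T\in\mathbb T$, we require correctness, relay security and server security:
$$H\Big(\sum_{i\in\mathcal S^{(1)}}W_i\ \Big|\ Y^{(1)}_{\mathcal U^{(1)}},Y^{(2)}_{\mathcal U^{(2)}}\Big)=0,\tag{1}$$
$$I\Big(X^{(1)}_{\mathcal M_u},X^{(2)}_{\mathcal M_u\cap\mathcal S^{(1)}};W_{\mathcal K}\ \Big|\ W_{\mathcal T},Z_{\mathcal T}\Big)=0,\tag{2}$$
$$I\Big(Y^{(1)}_{[U]},Y^{(2)}_{\mathcal U^{(1)}};W_{\mathcal K}\ \Big|\ \sum_{i\in\mathcal S^{(1)}}W_i,\,W_{\mathcal T},Z_{\mathcal T}\Big)=0.\tag{3}$$
As in [1], the security constraints include delayed messages.

The structure is *symmetric* if it is invariant under permutations of the clusters and under permutations of the users within any one cluster. For a coalition $\mathcal T$, put
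$$a_u=\min\{|\mathcal T\cap\mathcal M_u|,V_0\},\qquad h_u=V_0-a_u .$$
The coalition *captures* cluster $u$ if $h_u=0$. Let $t$ be the largest number of clusters captured by one coalition. We call $\mathbb T$ *admissible* if $t\le U_0-2$.

The *collusion profile* of $\mathbb T$ is
$$T_k=\max_{\mathcal T\in\mathbb T}\ \max_{\mathcal U\subseteq[U],\,|\mathcal U|=k}\ \sum_{u\in\mathcal U}a_u,\qquad 0\le k\le U .$$
The value at $U_0$ of its least concave majorant is
$$\widehat T=\max_{0\le j<U_0\le k\le U}\frac{(k-U_0)T_j+(U_0-j)T_k}{k-j}.\tag{4}$$
Thus $T_{U_0}\le\widehat T\le T_U$.

### C. Communication Rates and Achievable Region

Each of the four rates is the largest length of the corresponding message, in $q$-ary symbols, divided by $L$. The designer may choose $L$. All our schemes have first-round rates equal to one, which is optimal [1], and our converses place no restriction on these rates. We therefore study the second-round pair
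$$(x,y)=\big(R_X^{(2)},R_Y^{(2)}\big).$$
Let $\mathcal R^*$ be the closure of the set of achievable pairs, with padding of messages allowed. Let $R_X^{(2),*}$ and $R_Y^{(2),*}$ be the infima of its two coordinates.

The *cut-set region* is
$$\mathcal C=\big\{(x,y):\ (U_0-k)\,y+(kV_0-T_k)\,x\ge1\ \text{ for }0\le k\le U_0\big\}.\tag{5}$$
For admissible $\mathbb T$, its smallest user rate is $x_{\rm cut}=1/(U_0V_0-T_{U_0})$. The *worst-case gap* of the network is
$$\Gamma=\max_{\mathbb T\text{ admissible}}\ R_X^{(2),*}/x_{\rm cut}.$$

## III. Main Results

We first record the baseline. Its converse parts adapt arguments from [1] and [5].

**Proposition 1.** *A scheme exists if and only if $\mathbb T$ is admissible. In that case $\mathcal R^*\subseteq\mathcal C$.*

**Theorem 1.** *Let $\mathbb T$ be admissible.*

*(a) Every $(x,y)\in\mathcal C$ with $(U_0V_0-\widehat T)\,x\ge1$ belongs to $\mathcal R^*$.*

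*(b) Suppose also that $\mathbb T$ is symmetric and that $T_U\le(1-\epsilon)U_0V_0$ for some $\epsilon\in[0,1)$. Then every $(x,y)\in\mathcal R^*$ satisfies*
$$(U_0V_0-\widehat T+\eta)\,x\ge1,\qquad \eta=V_0\sqrt{U_0}\;e^{-\epsilon^2U_0/4}.\tag{6}$$

For the next theorem, take integers $1\le m\le V_0$ and $U_0\ge k_1\ge\dots\ge k_m\ge2$. A coalition has *type* $h\in[m]$ if, outside some $U_0-k_h$ clusters, it has at most $V_0-h$ members in each cluster. The *staircase structure* consists of all coalitions that have one of these types. It is symmetric and admissible, and $x_{\rm cut}=1/\min_h hk_h$. With the convention $1/k_0=0$, define
$$\sigma=\sum_{h=1}^m\frac1h\Big(\frac1{k_h}-\frac1{k_{h-1}}\Big)=\sum_{h=1}^{m-1}\frac1{h(h+1)k_h}+\frac1{mk_m}.\tag{7}$$

**Theorem 2.** *Let $\gamma=\min\{\mathsf H_{V_0},\ 2+\ln\min\{U_0,D\}\}$ and $\nu=\min\{U_0,D,V_0\}$.*

*(a) For every admissible $\mathbb T$ and every $(x,y)\in\mathcal C$, we have $(\gamma x,y)\in\mathcal R^*$. In particular, $R_Y^{(2),*}=1/(U_0-t)$.*

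*(b) Every staircase structure satisfies*
$$\frac{D}{D+k_1}\,\sigma\ \le\ R_X^{(2),*}\ \le\ \sigma .$$

*(c) As $\nu\to\infty$, $\Gamma=(1+o(1))\ln\nu$. For fixed $V_0$, $\Gamma\to\mathsf H_{V_0}$ as $\min\{U_0,D\}\to\infty$. Both statements remain true if $\Gamma$ is defined using symmetric structures only.*

**Theorem 3.** *Let $U_0\ge4$ and $V_0$ be even, let $U=2U_0$, and put $P=U_0V_0$. Let $\mathbb T_A$ consist of the coalitions contained in $U_0/2$ clusters. Let $\mathbb T_B$ consist of the coalitions with at most $V_0/2$ members in each cluster. Each of these structures has $R_X^{(2),*}=2/P$. Their union has $x_{\rm cut}=2/P$ and $\widehat T=2P/3$, and it satisfies*
$$\frac P3+\frac\Delta9\ \le\ \frac1{R_X^{(2),*}}\ \le\ \frac P3+\frac\Delta3,$$
*where $\Delta=V_0\,\mathbb E(U_0-K)^+$ and $K$ is binomial with parameters $(2U_0,\frac12)$.*

The following comments explain these results.

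1) *Accuracy of Theorem 1.* Let $\epsilon>0$ in part (b). Since $U_0V_0-\widehat T\ge\epsilon U_0V_0$, every point of $\mathcal R^*$ enters the region of part (a) when $x$ is multiplied by $1+e^{-\epsilon^2U_0/4}/(\epsilon\sqrt{U_0})$. At $\epsilon=0$, the order of $\eta$ is best possible by Theorem 3, because $\Delta\sim V_0\sqrt{U_0/(4\pi)}$ as $U_0\to\infty$.

2) *Why an envelope appears.* Informally, the messages of any $k$ clusters need enough noise to cover $T_k$ messages. This holds for $k>U_0$ too, since colluders keep their keys when their relay drops out. The average noise entropy of $k$ clusters is concave in $k$. Hence the $U_0$ clusters used for decoding carry about $\widehat T$ messages' worth of noise, even if no coalition has that many members in them.

3) *The costs of different threats can nearly add.* Type $h$ alone has optimal user rate $1/(hk_h)$; see Section IV-E. For integers $b,J\ge2$, take $m=b^{J-1}$ and $k_h=2m/b^{\lfloor\log_bh\rfloor}$. The staircase is then the union of the $J$ types $h=1,b,\dots,b^{J-1}$, each with optimal rate $1/(2m)$. Here $2m\sigma=1+(J-1)(1-1/b)$. Taking $b$ and then $D$ large makes the union almost $J$ times as expensive as each part.

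4) *Threshold collusion.* If the profile is concave, then $\widehat T=T_{U_0}$, and so $\mathcal R^*=\mathcal C$ for admissible $\mathbb T$. The threshold profile $T_k=\min\{kV_0,T\}$ is concave, which is why the extra cost does not arise in [1]. For comparison with [1, Theorem 1], two points need care. The user rate printed there has numerator $V_0$, whereas its proofs give numerator $1$. Also, feasibility is stated there for $T<U_0V_0$, whereas relay security requires $T<(U_0-1)V_0$; see Section V-A.

## IV. Achievability Proofs

We work over an extension field $\mathbb F$ of $\mathbb F_q$ that has more than $|\mathbb T|$ elements and contains all the evaluation points needed below. Entropies in this section are in $|\mathbb F|$-ary units. We begin with an example.

### A. Example: $U=4$, $V=3$, $U_0=3$, $V_0=2$

Suppose that a coalition either lies in one cluster or has at most one member in each cluster. The profile is $(T_0,\dots,T_4)=(0,2,2,3,4)$. Hence $x_{\rm cut}=1/3$ and $\widehat T=10/3$.

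Encode 12 uniform symbols into four blocks of four symbols, so that any three blocks determine all 12. For each cluster, form a polynomial of degree less than 6. Its top four coefficients are that cluster's block, and its other two coefficients are fresh noise. Each user receives three evaluations, so any two users can deliver the block to their relay.

A whole cluster learns four of the 12 symbols. A single user learns at most one linear combination of them, so one user from every cluster also learns at most four. Eight symbols stay hidden in both cases, and Lemma 1 below gives $(x,y)=(3/8,1/2)$. Section V-C shows that every scheme has $x\ge4/11>x_{\rm cut}$.

### B. General Scheme

A *two-level code* with sizes $(s,\lambda)$ consists of a uniform seed vector $\xi$ and three kinds of linear functions of it: a payload $R$, blocks $C_u\in\mathbb F^\lambda$ for $u\in[U]$, and shares $Q_i\in\mathbb F^s$ for $i\in\mathcal K$. Any $V_0$ shares in cluster $u$ must determine $C_u$, and any $U_0$ blocks must determine $R$.

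The *equivocation* of a coalition is $\mathcal E(\mathcal T)=H(R\mid Q_{\mathcal T})$. When codes with independent seeds are used side by side, their sizes and equivocations add.

**Lemma 1.** *Let $\mathbb T$ be admissible and let $\ell$ be a positive integer. If a two-level code has $\mathcal E(\mathcal T)\ge\ell$ for all $\mathcal T\in\mathbb T$, then $(s/\ell,\lambda/\ell)$ is achievable with first-round rates equal to one.*

*Proof.* The space $\{R(\xi):Q_{\mathcal T}(\xi)=0\}$ has dimension $\mathcal E(\mathcal T)\ge\ell$. A uniformly random linear map from the payload space to $\mathbb F^\ell$ fails to be surjective on this space with probability at most $\sum_{j=1}^{\ell}|\mathbb F|^{-j}<1/(|\mathbb F|-1)$. By the union bound, one map is surjective on all these spaces. Let $N(\xi)$ be the image of $R(\xi)$ under that map. For each $\mathcal T\in\mathbb T$, there is then a linear map $\rho$ from $\mathbb F^\ell$ to the seed space such that
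$$N(\rho(w))=w,\qquad Q_{\mathcal T}(\rho(w))=0.\tag{8}$$

Identify the input space with $\mathbb F^\ell$ as an $\mathbb F_q$-vector space. Draw an independent seed $\xi_j$ for each user $j$, and set
$$Z_i=\big(N(\xi_i),\{Q_i(\xi_j)\}_{j\in\mathcal K}\big).$$
With $\bar\xi=\sum_{j\in\mathcal S^{(1)}}\xi_j$, the messages are
$$X_i^{(1)}=W_i+N(\xi_i),\quad Y_u^{(1)}=\sum_{i\in\mathcal V_u^{(1)}}X_i^{(1)},\quad X_i^{(2)}=Q_i(\bar\xi),\quad Y_u^{(2)}=C_u(\bar\xi).$$

*Correctness.* Users can compute their second-round messages by linearity, and relays can compute theirs from any $V_0$ shares. The server recovers $R(\bar\xi)$, and hence $N(\bar\xi)$. It subtracts the latter from $\sum_{u\in\mathcal U^{(1)}}Y_u^{(1)}$.

*Server security.* Let two input tuples $w,w'$ agree on $\mathcal T$ and have the same sum over $\mathcal S^{(1)}$. The translation $\xi_i'=\xi_i+\rho(w_i-w_i')$ preserves the distribution of the seeds. By (8), the pairs $(w,\xi_{\mathcal K})$ and $(w',\xi'_{\mathcal K})$ give the same value of
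$$\big(X^{(1)}_{\mathcal K},\ \bar\xi,\ Z_{\mathcal T}\big).$$
The distribution of this tuple therefore depends on the inputs only through $w_{\mathcal T}$ and the desired sum. The tuple determines all messages, so (3) holds.

*Relay security.* Fix Relay $u$. At least $U_0-1$ other clusters each contribute at least $V_0$ users to $\mathcal S^{(1)}$. By admissibility, there is a user $i^*\in\mathcal S^{(1)}\setminus(\mathcal T\cup\mathcal M_u)$. The tuple $(X^{(1)}_{\mathcal M_u},\bar\xi,Z_{\mathcal T})$ does not involve the input of $i^*$. Given $w,w'$ that agree on $\mathcal T$, we may thus change $w'_{i^*}$ to equalize the two sums and apply the preceding argument. The distribution of this tuple depends only on $w_{\mathcal T}$, which proves (2). ∎

Our basic code has integer sizes with $0\le\lambda\le V_0s$. Its payload consists of independent uniform vectors $R_1,\dots,R_{U_0}\in\mathbb F^\lambda$. For distinct $\alpha_1,\dots,\alpha_U\in\mathbb F$, let
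$$C_u=\sum_{j=1}^{U_0}\alpha_u^{j-1}R_j .\tag{9}$$
Cluster $u$ uses a polynomial of degree less than $V_0s$. Its top $\lambda$ coefficients are $C_u$, and its other coefficients are fresh uniform symbols. Each user receives $s$ evaluations, with all $Vs$ points distinct.

A coalition's shares in cluster $u$ are determined by $a_us$ of its evaluations. Given $R$, any $\min\{a_us,V_0s-\lambda\}$ of these are uniform, independently across clusters. These evaluations are therefore jointly independent of $R$. Only $(\lambda-h_us)^+$ evaluations remain in cluster $u$, so
$$\mathcal E(\mathcal T)\ \ge\ \Phi_{\mathcal T}(s,\lambda):=U_0\lambda-\sum_{u=1}^U(\lambda-h_us)^+=\sum_{u=1}^U\min\{\lambda,h_us\}-D\lambda.\tag{10}$$
We call a pair of real numbers $(s,\lambda)$ with $0\le\lambda\le V_0s$ a *layer*.

**Lemma 2.** *Let $\mathbb T$ be admissible. If finitely many layers satisfy $\sum_i\Phi_{\mathcal T}(s_i,\lambda_i)^+\ge1$ for all $\mathcal T\in\mathbb T$, then $(\sum_is_i,\sum_i\lambda_i)\in\mathcal R^*$.*

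*Proof.* Use independent basic codes with sizes $(\lceil Ms_i\rceil,\lfloor M\lambda_i\rfloor)$. Each equivocation is nonnegative, so by (10) their sum is at least $M-O(1)$. Apply Lemma 1 and let $M\to\infty$. ∎

### C. Proof of Theorem 1(a)

Put
$$\lambda=\max_{0\le j<U_0}\frac{1-(jV_0-T_j)x}{U_0-j},\qquad z_k=(U_0-k)\lambda+(kV_0-T_k)x\quad(0\le k\le U).$$
The term $j=0$ gives $\lambda>0$, and (5) gives $\lambda\le y$. For $j<U_0$ we have $1\le(U_0V_0-T_{U_0})x\le(U_0V_0-T_j)x$, which gives $\lambda\le V_0x$. Thus $(x,\lambda)$ is a layer.

By construction, $z_k\ge1$ for $k<U_0$, with equality at some index $j$. For $k\ge U_0$, put $\mu=(k-U_0)/(k-j)\in[0,1)$. Then
$$\mu z_j+(1-\mu)z_k=\big(U_0V_0-\mu T_j-(1-\mu)T_k\big)x\ge(U_0V_0-\widehat T)x\ge1,$$
so $z_k\ge1$ in this case too.

Given $\mathcal T$, let $k$ be the number of clusters with $h_ux<\lambda$. Then $\Phi_{\mathcal T}(x,\lambda)\ge z_k\ge1$, and Lemma 2 applies. ∎

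### D. Proof of Theorem 2(a)

Let $(x,y)\in\mathcal C$ and $\bar y=\min\{y,V_0x,1\}$. The layers chosen below do not depend on the coalition. To analyze them, fix $\mathcal T$, put $c_u=h_ux$, and order the clusters so that $c_1\le\dots\le c_U$. Define
$$G(\theta)=\sum_{u=1}^{U_0}\min\{\theta,c_u\}.$$
Using (5) with $k=|\{u\le U_0:c_u<y\}|$ gives $G(y)\ge1$. Every $c_u$ is at most $V_0x$, and capping the summands at $1$ preserves this inequality. Hence $G(\bar y)\ge1$.

Let $0\le\theta<\theta'$. Consider a layer with $\lambda=\theta'-\theta$ such that $h_us\ge\lambda$ whenever $c_u>\theta$. By (10),
$$\Phi_{\mathcal T}(s,\lambda)^+\ge\lambda\big(U_0-|\{u:c_u\le\theta\}|\big)^+=\lambda\,|\{u\le U_0:c_u>\theta\}|\ge G(\theta')-G(\theta).\tag{11}$$

*The factor $\mathsf H_{V_0}$.* Let $\theta_i=\min\{ix,\bar y\}$ for $0\le i\le V_0$. Use the layers $\lambda_i=\theta_i-\theta_{i-1}$ and $s_i=\lambda_i/i$, omitting empty ones. For a nonempty layer, $c_u>\theta_{i-1}$ implies $h_u\ge i$, so (11) applies. The right sides sum to $G(\bar y)\ge1$. Moreover, $\sum_is_i\le\mathsf H_{V_0}x$ and $\sum_i\lambda_i\le y$.

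*The factor $2+\ln r$, where $r=\min\{U_0,D\}$.* Now let $\theta_0=\min\{\bar y,1/r\}$, and start with the layer $(2x,\theta_0)$. Partition $[\theta_0,\bar y]$ at points $\theta_i$, and add the layers
$$\lambda_i=\theta_i-\theta_{i-1},\qquad s_i=x\lambda_i/\theta_{i-1}.$$
These are layers because $\theta_{i-1}\le V_0x$. They satisfy the condition for (11), so together they contribute at least $G(\bar y)-G(\theta_0)$. The first layer contributes at least
$$\sum_{u=1}^U\min\{\theta_0,2c_u\}-D\theta_0 .\tag{12}$$

If $2c_{U_0}\ge\theta_0$, the last $D$ summands equal $\theta_0$. Then (12) is at least $G(\theta_0)$, and the total is at least $1$.

Otherwise, $G(\bar y)\ge1$ gives $2/U_0\le2c_{U_0}<1/r$, which forces $r=D$. Then (12) alone is at least $2\sum_{u\le U_0}c_u-1\ge1$.

The relay rate is $\bar y$. As the partition is refined, the user rate tends to $2x+x\ln(\bar y/\theta_0)\le(2+\ln r)x$. Lemma 2, applied to the better of the two constructions, gives $(\gamma x,y)\in\mathcal R^*$.

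Finally, $T_k=kV_0$ for $k\le t$, and $T_k\le kV_0-1$ for $k>t$. Hence $(1,1/(U_0-t))\in\mathcal C$, so schemes exist for every admissible structure. The inequality $k=t$ in (5), proved in Section V-B, shows that this relay rate is optimal. ∎

### E. Achievability for Theorem 2(b)

Use the layers $\lambda_i=1/k_i-1/k_{i-1}$ and $s_i=\lambda_i/i$ for $i\in[m]$. A coalition of type $h$ has $h_u\ge h$ outside $U_0-k_h$ clusters. Therefore $\Phi_{\mathcal T}(s_i,\lambda_i)\ge k_h\lambda_i$ for $i\le h$. These lower bounds sum to $1$, so Lemma 2 gives $(\sigma,1/k_m)\in\mathcal R^*$. ∎

For type $h$ alone, the single layer $(1/(hk_h),1/k_h)$ suffices and meets the cut-set bound.

### F. Achievability for Theorem 3

For a coalition $\mathcal T$, let $K_{\mathcal T}$ be a sum of independent Bernoulli variables with means $a_1/V_0,\dots,a_U/V_0$. Define
$$\Psi(\mathcal T)=V_0\,\mathbb E(U_0-K_{\mathcal T})^+.\tag{13}$$

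**Lemma 3.** *There is a two-level code with $\lambda=V_0s$ and $\mathcal E(\mathcal T)=s\,\Psi(\mathcal T)$ for every $\mathcal T$.*

*Proof.* Use (9) with each $R_j$ uniform in $(\mathbb F^{V_0})^{\otimes U}$. Choose linear forms $\omega_1,\dots,\omega_V$ on $\mathbb F^{V_0}$, any $V_0$ of which are independent. The share of User $(u,v)$ is obtained by applying $\omega_v$ to the $u$th tensor factor of $C_u$. Thus $s=V_0^{U-1}$, and any $V_0$ shares in a cluster determine its block.

Fix $\mathcal T$. In the $u$th factor, choose coordinates of which the first $a_u$ are forms belonging to colluders in cluster $u$. In the resulting product coordinates $\mathbf i\in[V_0]^U$, the coalition's view is equivalent to $\{C_u(\mathbf i):i_u\le a_u\}$. For distinct $\mathbf i$, the vectors $(C_u(\mathbf i))_{u\in[U]}$ are independent uniform codewords of an MDS code of dimension $U_0$. Hence
$$\mathcal E(\mathcal T)=\sum_{\mathbf i}\big(U_0-|\{u:i_u\le a_u\}|\big)^+=V_0^U\,\mathbb E(U_0-K_{\mathcal T})^+ .\qquad∎$$

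The profiles of $\mathbb T_A$ and $\mathbb T_B$ are $\min\{kV_0,P/2\}$ and $kV_0/2$. Both are concave, so each structure has optimal user rate $2/P$ by Theorem 1(a) and Proposition 1. The profile of the union is their maximum. Its concave envelope has vertices $(0,0)$, $(U_0/2,P/2)$ and $(2U_0,P)$. This gives the stated values of $x_{\rm cut}$ and $\widehat T$.

By (10) and Lemma 3, the equivocations per share symbol are at least as follows.

| Code | Against $\mathbb T_A$ | Against $\mathbb T_B$ |
|---|---|---|
| Basic code with $\lambda=V_0s/2$ | $P/4$ | $P/2$ |
| Code of Lemma 3 | $P/2$ | $\Delta$ |

Give the second code a fraction $p=P/(3P-4\Delta)$ of the share symbols. This number is rational, and it lies in $[0,1]$ because $\Delta=\frac12V_0\,\mathbb E|K-U_0|\le P/2$. Both columns then give
$$\frac{(1+p)P}4=\frac P3+\frac{P\Delta}{3(3P-4\Delta)}\ge\frac P3+\frac\Delta9 .$$
Lemma 1 completes the proof. ∎

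## V. Converse Proofs

Except in Section V-A, fix an admissible structure and an arbitrary scheme with second-round rates $(x,y)$. The resulting inequalities extend to the closure $\mathcal R^*$.

Consider executions in which nobody drops out in the first round, and write
$$\Sigma=\sum_{i\in\mathcal K}W_i,\qquad \Omega=Y^{(1)}_{[U]},\qquad X_i=X_i^{(2)}.$$
The next lemma is the secrecy step of [1], [3], stated for a general coalition.

**Lemma 4.** *For every $\mathcal T\in\mathbb T$, we have $I(\Sigma;\Omega,X_{\mathcal T})=0$.*

*Proof.* Choose $(u,v)\notin\mathcal T$. Consider an execution in which all users reach their relays and only Relay $u$ drops out in the first round. Its first-round relay messages are again $\Omega$, and its desired sum is $\Sigma'=\sum_{i\notin\mathcal M_u}W_i$. By (3),
$$I(\Sigma;\Omega\mid\Sigma',W_{\mathcal T},Z_{\mathcal T})=0.$$
The uniform summand $W_{u,v}$ makes $\Sigma$ independent of $(\Sigma',W_{\mathcal T},Z_{\mathcal T})$. Thus $\Sigma$ is independent of $(\Omega,W_{\mathcal T},Z_{\mathcal T})$, and this tuple determines $(\Omega,X_{\mathcal T})$. ∎

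### A. Infeasibility When $t\ge U_0-1$

This is the simulation argument of [5], applied to the survivors. By closure under subsets, some $\mathcal T\in\mathbb T$ consists of exactly $V_0$ users in each of $U_0-1$ clusters. Choose another cluster $u$. Let the survivors in both rounds be $\mathcal T$ and $V_0$ users of cluster $u$.

Relay $u$ and $\mathcal T$ can together compute every message in the conditioning of (1). They therefore recover the desired sum. This sum is uniform given $(W_{\mathcal T},Z_{\mathcal T})$, which contradicts (2).

### B. The Cut-Set Bounds

Fix $k\le U_0$, and choose a coalition and $k$ clusters that attain $T_k$. In each of these clusters, choose $V_0$ second-round survivors that include $a_u$ colluders. Let these $k$ relays and $U_0-k$ others survive the second round.

By (1), $\Sigma$ is determined by $(\Omega,X_{\mathcal T})$ together with $kV_0-T_k$ further user messages and $U_0-k$ relay messages. Lemma 4 gives $H(\Sigma\mid\Omega,X_{\mathcal T})=L$, and the $k$th inequality in (5) follows. With Sections IV-D and V-A, this proves Proposition 1. ∎

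### C. Converse for Theorems 1 and 3

From now on, $\mathbb T$ is symmetric. We restrict attention to the grid $[U]\times[V_0]$ and call its clusters *columns*. Let $\Pi$ be the group of permutations of the grid that map columns to columns. For a subset $A$ of the grid, define
$$f(A)=\frac1{L|\Pi|}\sum_{\pi\in\Pi}H(X_{\pi A}\mid\Omega),\qquad g(A)=\frac1{L|\Pi|}\sum_{\pi\in\Pi}H(X_{\pi A}\mid\Omega,\Sigma).$$
Both functions are monotone, submodular and $\Pi$-invariant. Adding one user increases $f$ by at most $x$. The difference $f(A)-g(A)$ is the average of $I(\Sigma;X_{\pi A}\mid\Omega)/L$. Lemma 4, symmetry of $\mathbb T$ and (1) therefore give
$$f(A)=g(A)\quad\text{if }A\in\mathbb T,\tag{14}$$
$$f(A)=g(A)+1\quad\text{if }A\text{ contains }U_0\text{ complete columns}.\tag{15}$$

We use two concavity properties of $f$ and $g$:

- Each is concave in the number of users taken from one column, with the other columns fixed.
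- Each is concave in the number of columns completed, among columns that initially contain equally many users.

In both cases, invariance shows that the next two possible additions have equal increments. Submodularity shows that the increment of the second can only decrease once the first is made.

**Lemma 5.** *Let $0\le j<U_0\le k\le U$. Let $A,B\in\mathbb T$ lie in the first $j$ columns and the first $k$ columns, respectively. Then*
$$1\le x\left[\frac{k-U_0}{k-j}\,\Psi(A)+\frac{U_0-j}{k-j}\,\Psi(B)\right].\tag{16}$$

*Proof.* Let $\phi(i)$ and $\psi(i)$ be the values of $f$ and $g$ on $i$ complete columns.

Suppose that $B$ has $a_u$ users in column $u$. Replace them by the complete column with probability $a_u/V_0$, and by the empty set otherwise. By the first concavity property, this does not increase the expectation of $f$. Doing so independently for each column gives $f(B)\ge\mathbb E\,\phi(K_B)$. By (14),
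$$\psi(k)\ge g(B)=f(B)\ge\mathbb E\,\phi(K_B).$$
For every $i$, we have $\phi(U_0)-\phi(i)\le V_0x\,(U_0-i)^+$. Consequently,
$$\phi(U_0)-\psi(k)\le x\Psi(B).$$
The same argument gives $\phi(U_0)-\psi(j)\le x\Psi(A)$. By (15) and concavity of $\psi$,
$$1=\phi(U_0)-\psi(U_0)\le\frac{k-U_0}{k-j}\big(\phi(U_0)-\psi(j)\big)+\frac{U_0-j}{k-j}\big(\phi(U_0)-\psi(k)\big).$$
Substituting the two preceding bounds proves (16). ∎

*Proof of Theorem 1(b).* By symmetry and closure under subsets, for each $k$ there is a coalition $B$ of size $T_k$ in the first $k$ columns. It satisfies
$$\Psi(B)=U_0V_0-T_k+V_0\,\mathbb E(K_B-U_0)^+ .$$
We have $\operatorname{Var}K_B\le\mathbb EK_B\le(1-\epsilon)U_0$. The Chernoff bound with $e^z=1/(1-\epsilon)$ gives
$$\Pr(K_B\ge U_0)\le e^{(e^z-1)\mathbb EK_B-zU_0}\le e^{U_0(\epsilon+\ln(1-\epsilon))}\le e^{-\epsilon^2U_0/2}.$$
Since $\mathbb EK_B\le U_0$, the Cauchy–Schwarz inequality yields
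$$\mathbb E(K_B-U_0)^+\le\sqrt{\operatorname{Var}(K_B)\Pr(K_B\ge U_0)}\le\eta/V_0 .$$
Thus $\Psi(B)\le U_0V_0-T_k+\eta$. Apply this to both indices of a pair $(j,k)$ that attains (4). Lemma 5 then gives (6). ∎

*Proof of the converse in Theorem 3.* Let $A$ consist of the first $j=U_0/2$ columns. Let $B$ contain $V_0/2$ users from each of the $k=2U_0$ columns. Then $\Psi(A)=P/2$ and $\Psi(B)=\Delta$, so (16) gives $1/x\le P/3+\Delta/3$. ∎

In the example of Section IV-A, take $A$ to be one column and $B$ to contain one user from each column. Then $\Psi(A)=4$ and $\Psi(B)=17/8$. With $(j,k)=(1,4)$, inequality (16) gives $x\ge4/11$.

### D. Converse for Theorem 2(b)

We reveal the grid one row at a time. Each coalition type forces a decrease in the entropy of successive rows. These decreases must all fit within the size of one user message.

Keep $U_0-k_1$ columns complete, and call the other $F=D+k_1$ columns *free*. For $0\le h\le V_0$, let $A_h$ consist of the complete columns and the first $V_0-h$ users of each free column. Define
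$$d_h=\frac{f(A_h)-f(A_{h+1})}F\quad(0\le h<V_0),\qquad d_{V_0}=x .$$
Then $0\le d_h\le x$ for all $h$.

**Step 1: Adding a user to $A_h$ increases $f$ by at most $d_h$.** This is immediate for $h=V_0$. For $h<V_0$, the set $A_h\setminus A_{h+1}$ has one user $i_u$ in each free column $u$. Submodularity gives
$$Fd_h\ge\sum_{u\text{ free}}\big(f(A_h)-f(A_h\setminus\{i_u\})\big).$$
The summands are equal by invariance, so each is at most $d_h$. By concavity within column $u$, a further user from that column also adds at most $d_h$. By submodularity, the same bound holds for every superset of $A_h$.

**Step 2: One inequality for each type.** Fix $h\in[m]$. For $0\le j\le F$, let $\phi(j)$ and $\psi(j)$ now denote the values of $f$ and $g$ on the set obtained from $A_h$ by completing $j$ free columns. Step 1 and telescoping give
$$\phi(j+1)-\phi(j)\le hd_h,\qquad \phi(F)-\phi(0)=F\sum_{i=0}^{h-1}d_i .\tag{17}$$

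At $j=k_1-k_h$, the set has $U_0-k_h$ complete columns and is a coalition of type $h$. Hence $\phi(j)=\psi(j)$ there, by (14). For $j\ge k_1$, equation (15) gives $\phi(j)=\psi(j)+1$. Since $\psi$ is concave and $F-k_1=D$,
$$\begin{aligned}
1&=\big[\phi(k_1)-\phi(k_1-k_h)\big]-\big[\psi(k_1)-\psi(k_1-k_h)\big]\\
&\le k_hhd_h-\frac{k_h}D\big[\psi(F)-\psi(k_1)\big]\\
&=k_hhd_h-\frac{k_h}D\big[\phi(F)-\phi(k_1)\big]\\
&\le k_hhd_h-\frac{k_h}D\Big[F\sum_{i=0}^{h-1}d_i-k_1hd_h\Big]\\
&=\frac{k_hF}D\Big[hd_h-\sum_{i=0}^{h-1}d_i\Big].
\end{aligned}$$
Both inequalities use (17). Writing $b_h=hd_h-\sum_{i=0}^{h-1}d_i$, we have shown that
$$b_h\ge\frac D{Fk_h},\qquad h\in[m].\tag{18}$$

**Step 3: Combining the types.** Put $b_0=0$. Then $b_h-b_{h-1}=h(d_h-d_{h-1})$. Summation by parts, followed by (18) and (7), gives
$$x\ge d_m-d_0=\sum_{h=1}^m\frac{b_h-b_{h-1}}h=\sum_{h=1}^{m-1}\frac{b_h}{h(h+1)}+\frac{b_m}m\ge\frac D{D+k_1}\,\sigma .\qquad∎$$

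### E. Proof of Theorem 2(c)

Since $(x_{\rm cut},1)\in\mathcal C$, part (a) gives
$$\Gamma\le\gamma\le\min\{\mathsf H_{V_0},\,2+\ln\nu\}.$$

For the lower bound, choose integers $1\le m\le V_0$ and $m<n\le U_0$, and use the staircase $k_h=\lceil n/h\rceil$. Then $k_1=n$, $k_m\ge2$ and $n\le hk_h<n+m$. Hence $x_{\rm cut}=1/n$, and the second expression in (7) gives $\sigma\ge\mathsf H_m/(n+m)$. By part (b),
$$\Gamma\ge\frac D{D+n}\cdot\frac n{n+m}\cdot\mathsf H_m .\tag{19}$$

As $\nu\to\infty$, take $n=\lfloor\nu/\ln\nu\rfloor$ and $m=\lfloor\nu/(\ln\nu)^2\rfloor$. Both fractions in (19) tend to $1$, and $\mathsf H_m=(1-o(1))\ln\nu$.

For fixed $V_0$, take $m=V_0$ and $n=\lfloor\sqrt{\min\{U_0,D\}}\rfloor$. The right side of (19) then tends to $\mathsf H_{V_0}$. All structures used for these lower bounds are symmetric. ∎

## VI. Conclusion

In hierarchical secure aggregation with relay dropouts, protection against several coalition shapes can cost more than protection against the worst single shape. For admissible symmetric structures with coalitions of at most $(1-\epsilon)U_0V_0$ users and fixed $\epsilon>0$, the concave envelope of the collusion profile determines this cost up to a relative error exponentially small in $U_0$. Over all admissible structures, the worst-case ratio of the optimal user rate to its cut-set bound is asymptotic to $\ln\min\{U_0,U-U_0,V_0\}$.

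Three questions remain. The first is the coefficient of $\Delta$ in Theorem 3, which we have placed between $1/9$ and $1/3$. The second is the rate region of a general structure that is asymmetric or has large coalitions, which we determine only within the factor $\gamma$. The third is the size of the keys, which we have not optimized.

## References

[1] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," *IEEE Trans. Inf. Theory*, 2022.

[4] J. So *et al.*, "LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning," in *Proc. MLSys*, 2022.

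[5] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035, 2024.

[6] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen, and G. Caire, "Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion," arXiv:2507.14768, 2025.

[7] Z. Li, X. Zhang, J. He, and G. Caire, "Multi-server secure aggregation with arbitrary collusion and heterogeneous security constraints," arXiv:2604.26391, 2026.

[8] Z. Zhang, C. Sun, K. Wan, and X. Zhang, "Hierarchical secure distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2609.33092, 2026.

[9] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, 1997.

[10] T. Cui, T. Ho, and J. Kliewer, "On secure network coding with nonuniform or restricted wiretap sets," arXiv:0911.0467, 2009.

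[11] S. Song and M. Hayashi, "Equivalence of non-perfect secret sharing and symmetric private information retrieval with general access structure," arXiv:2101.11194, 2021.

[12] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[13] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, 2011.

[14] O. Farràs, T. B. Hansen, T. Kaced, and C. Padró, "On the information ratio of non-perfect secret sharing schemes," Cryptology ePrint Archive, Paper 2014/124.

[15] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1999.

[16] V. R. Cadambe, C. Huang, S. A. Jafar, and J. Li, "Optimal repair of MDS codes in distributed storage via subspace interference alignment," arXiv:1106.1250, 2011.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, 1978.
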